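# Exact Inference of Tumor Progression Histories in Quasi-Polynomial Time under Random Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most likely tumor progression history for a single-cell genotype matrix is NP-hard, even when the only errors are false negatives. We determine the complexity of this problem when the tumor is arbitrary and the noise is random. We give a deterministic algorithm that always returns a minimum-cost correction by $0\to1$ flips. Suppose the tumor satisfies the infinite sites assumption, there are no false positives, and dropouts and missing entries occur independently at rates bounded away from 1. Then with high probability the algorithm runs in time $N^{O(\log N)}$, where $N$ is the number of cells plus the number of mutations. No condition is placed on the tree, the clone frequencies, or the ratio of cells to mutations. Under the Strongish Planted Clique Hypothesis the order of the exponent is optimal, already for two subclones at dropout rate 1/2. Once false positives with arbitrarily small, entry-dependent rates are allowed, no quasi-polynomial exact method exists unless NP has randomized quasi-polynomial algorithms.

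## 1 Introduction

Under the infinite sites assumption, the true genotypes of $n$ tumor cells at $m$ mutations form a conflict-free binary matrix, which encodes the tree of tumor progression [1]. Single-cell sequencing returns a noisy copy of this matrix, in which most errors are false negatives (dropouts). Likelihood-based methods seek the cheapest way to make the copy conflict-free. This *minimum-flip problem* is NP-hard, even if only $0\to1$ flips are allowed [2].

SCITE [3] and ScisTree [4] search the space of trees without a guarantee of optimality. PhISCS [5] is exact, as are the branch-and-bound methods PhISCS-BnB [6] and that of Luque et al. [7], but no subexponential running time is known for them. Parameterized algorithms [8] need the number of flips to be small, whereas a constant dropout rate can require order $nm$ flips. Missing entries alone can be handled in polynomial time [9].

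Kızılkale et al. [10] proposed to escape NP-hardness by using the randomness of the noise. Their method HUNTRESS replaces an exact recursion of factorial complexity by a greedy one that takes $O(nm^2)$ time. They show that it closely recovers the true tree if there are no false positives, $n\gg m$, and the dropout rate is below $\varphi/2e$, where $\varphi$ is the smallest clone frequency. A mutation tree has $\varphi\le1/(m+1)$, so this guarantee covers dropout rates of order $1/m$.

In this work we ask how much random noise helps when the tumor is unrestricted and the dropout rate is any constant below 1. We show that the exact optimum can then be found, and certified, in time $N^{O(\log N)}$ with high probability, where $N=n+m$. We also prove a matching conditional lower bound. To our knowledge, no subexponential exact algorithm was known in this setting.

The closest result of this kind is due to Braverman and Mossel [11], who compute the most likely linear order from noisy comparisons in polynomial time. They show that every element lies near its true position. That approach is unavailable here, because an optimal tree can move almost all mutations of a subclone into the trunk (Section 5.4). We show instead that the clades of an optimal tree have short descriptions, even when they are far from the true clades.

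## 2 Results

The input is a binary matrix $I$ with weights $w[r,c]\in[0,1]$. The weight of a zero is the price of flipping it, and a missing entry is stored as a zero of weight 0. By convention, ones have weight 1.

A *completion* is a conflict-free matrix $Y\ge I$. Its *cost* is the total weight of its ones, which is the price of its flips plus a constant. We count arithmetic on weights as unit time.

Let $G$ be the true conflict-free matrix. We say that the input is an *observation of $G$ with sensitivity $p$* if:

- the pairs $(I[r,c],w[r,c])$ are independent, and $I\le G$;
- $\Pr(I[r,c]=1)\ge p$ whenever $G[r,c]=1$;
- $\mathbb E\,w[r,c]\ge p$ for every entry.

The usual model, with unit prices, dropout rate $\beta$ and missing entry rate $\gamma$, has $p=(1-\beta)(1-\gamma)$. The definition also covers cell- and site-specific dropout rates $\beta_{rc}$ in a fixed closed subinterval of $(0,1)$, with prices proportional to $\log(1/\beta_{rc})$. In both cases the minimum-cost completions are exactly the maximum-likelihood solutions.

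**Theorem 1.** *There is a deterministic algorithm that returns a minimum-cost completion on every input. For every conflict-free $G$ and every observation of $G$ with sensitivity $p$, with probability at least $1-1/N$ it runs in time*
$$N^{O(p^{-12}\log N)}.$$
*The algorithm is not given $p$.*

The running time thus remains quasi-polynomial even if only a $1/\mathrm{polylog}(N)$ fraction of the true ones is detected.

Our lower bound uses the *Strongish Planted Clique Hypothesis* (SPCH) of Manurangsi, Rubinstein and Schramm [12]. It states that for some $\delta\in(0,1/2)$, no $\nu^{o(\log\nu)}$-time algorithm both accepts a uniformly random $\nu$-vertex graph with probability at most 1/3, and accepts with probability at least 2/3 once a clique on $\lceil\nu^\delta\rceil$ random vertices is added. Algorithms may be randomized.

**Theorem 2.** *Assume SPCH and fix $\rho>0$. Consider tumors with a trunk and two subclones, observed with independent dropouts of rate 1/2, unit prices and no other noise. No randomized $N^{o(\log N)}$-time algorithm finds a minimum-cost completion with probability at least $\rho$ for every such tumor.*

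The same reduction excludes polynomial time under the ordinary planted clique hypothesis. Our third result shows that false positives cannot be admitted in the generality of Theorem 1.

**Theorem 3.** *Fix rationals $\alpha\in(0,1/2]$ and $\lambda\ge1$. Charge 1 for a $0\to1$ flip and $\lambda$ for a $1\to0$ flip. Let each zero of $G$ be read as a one independently, with its own probability of at most $\alpha$, and let there be no other noise. Suppose a quasi-polynomial algorithm finds a cheapest conflict-free correction with probability at least 2/3, for every conflict-free $G$ and all such probabilities. Then every problem in NP has a randomized quasi-polynomial algorithm.*

## 3 Discussion

Under SPCH, Theorems 1 and 2 place exact inference from random dropouts at $N^{\Theta(\log N)}$. In particular, any polynomial-time exact method needs some restriction on the tumor or the noise, as in [10].

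Theorem 1 is a complexity result, and its constants are too large for direct use. It concerns the likelihood optimum. The true tree need not be identifiable in this generality. The proof of Theorem 3 uses entry-dependent rates and many lineages, so the complexity remains open for a uniform false positive rate, and for false positives in tumors with few lineages.

## 4 Methods

Our method has three parts. The first is a dynamic program that optimizes over trees whose clades come from a given list. The second, which is the main contribution, shows that a short list suffices under a deterministic condition on the input. The third tests that condition without knowing $G$. Proofs and pseudocode are in Section 5.

### 4.1 Notation

Rows are cells and columns are mutations. For a binary matrix $Y$, let $Y_c$ be the set of rows with a one in column $c$. For the input we write $S_c=I_c$. A matrix is *conflict-free* if any two of its column sets are nested or disjoint. Columns with $S_c=\emptyset$ can be left empty, so we discard them. Logarithms are to base 2.

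For a row set $R$, let
$$w(R,c)=\sum_{r\in R}w[r,c],\qquad U(R)=\{c:S_c\subseteq R\}.$$
Column $c$ *meets* $R$ if $S_c\cap R\ne\emptyset$, and otherwise *avoids* $R$. It *crosses* $R$ if it meets both $R$ and its complement.

Two columns $c,d$ are adjacent if $S_c\cap S_d\neq\emptyset$. Connectivity and components of column sets refer to this graph. The *support* of a column set $C$ is $S(C)=\bigcup_{c\in C}S_c$.

### 4.2 Tree representation of a completion

The *clades* of a completion $Y$ are its column sets. The *children* of a clade $R$ are the maximal clades properly contained in it. Its *block* is $B(R)=\{c:Y_c=R\}$.

A completion is *minimal* if no other completion lies entrywise below it. Since weights are nonnegative, some minimum-cost completion is minimal.

**Lemma 1.** *Let $R$ be a clade of a minimal completion $Y$.*

1. *$U(R)=\{c:Y_c\subseteq R\}$.*
2. *$U(R)$ is connected and has support $R$.*
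3. *The components of $U(R)\setminus B(R)$ are the sets $U(R')$ for the children $R'$ of $R$. The maximal clades are the supports of the components of the set of all columns.*
4. *For any child $R'$ of $R$, the block $B(R)$ is the set of columns in $U(R)$ that cross $R'$.*

### 4.3 An exact search over a list of clades

We use the recursion on components from [9, 10], restricted to a list $\mathcal R$ of row sets. Dynamic programming over such lists is a standard approach to graph completion problems [13, 14].

A *step* is a pair $(R,B)$, with $R\in\mathcal R$ and $B\neq\emptyset$, such that:

- $B=U(R)$, or $B$ is the set of columns in $U(R)$ that cross $R'$ for one set $R'\in\mathcal R$;
- every component $C$ of $U(R)\setminus B$ has $S(C)\in\mathcal R$ and $U(S(C))=C$.

The sets $S(C)$ are the *children* of the step. They are disjoint proper subsets of $R$. With $\min\emptyset=\infty$, define
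$$f(R)=\min_{\text{steps }(R,B)}\Big[\sum_{c\in B}w(R,c)+\sum_{\text{children }R'}f(R')\Big].\tag{1}$$

Start from the supports of the components of the set of all columns. At each set $R$ choose a step, put $Y_c=R$ for $c\in B$, and continue with the children. Any such choice of steps assembles a completion.

By Lemma 1, every minimal completion with all clades in $\mathcal R$ is assembled by the steps $(R,B(R))$. Hence (1) yields a completion at least as cheap as each of these, in time polynomial in $|\mathcal R|$ and $N$.

### 4.4 A quasi-polynomial method for arbitrary tumors

For $\varepsilon\in\{1/2,1/4,\dots\}$, put
$$K=20\,\varepsilon^{-1}\lceil\log N\rceil,\qquad k=25\,\varepsilon^{-4}K.$$
A completion $H$ is a *scaffold* if it has the following two properties.

- **(H1)** If $H_c\subseteq H_d$ and $|H_c|\ge K$, then $|S_c\cap S_d|\ge\varepsilon|H_c|$. The case $c=d$ is included.
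- **(H2)** No $K\times K$ submatrix is all ones in $H$ and all zeros in $I$.

**Assumption 1.** *The input has a scaffold, and its weights satisfy:*

- **(W1)** *$w(S_x,c)\ge\varepsilon|S_x|$ for all columns $x,c$ with $|S_x|\ge K$.*
- **(W2)** *Every $K\times K$ submatrix has total weight at least $\varepsilon K^2$.*

By averaging, (W2) gives weight at least $\varepsilon ij$ to every $i\times j$ submatrix with $i,j\ge K$.

**Lemma 2.** *If $\varepsilon\le p^2/2$, an observation with sensitivity $p$ satisfies Assumption 1 with probability at least $1-1/N$.*

A *fence* for a row set $R$ is a pair $(Q,Q')$ of sets of at most $k$ rows each, with $Q\cap R=\emptyset$ and $\emptyset\ne Q'\subseteq R$, such that
$$\text{every column $c$ that crosses $R$ meets $Q$ or has } S_c\cap R\subseteq Q'.$$
A fence is thus a small set of cells that accounts for all mutations shared between $R$ and the rest of the tumor.

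**Theorem 4.** *Under Assumption 1, every clade of every minimal minimum-cost completion has a fence.*

We list the possible clades as follows. Take disjoint row sets $Q,Q'$ of size at most $k$. Delete the columns that meet $Q$, then the rows of $Q'$, and then any columns left empty. The supports of the components of the remaining matrix are called *islands*. An island is *touched* if one of its columns meets $Q'$ in $I$.

If at most $2Kk$ islands are touched, list all unions of $Q'$ with a subfamily of the touched islands. Let $\mathcal R_\varepsilon$ be the list obtained from all pairs $(Q,Q')$. Then
$$|\mathcal R_\varepsilon|\le(n+1)^{2k}\,2^{2Kk}=2^{O(Kk)}.$$

**Lemma 3.** *If a scaffold exists, then every clade of a minimal completion that has a fence belongs to $\mathcal R_\varepsilon$.*

**Lemma 4.** *Whether Assumption 1 holds can be decided in time $2^{O(Kk)}$.*

## 5 Supplementary Materials

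### 5.1 Pseudocode of the exact method

**Supplementary Algorithm 1.** *Input:* $(I,w)$. *Output:* a minimum-cost completion.

```
for ε = 1/2, 1/4, 1/8, ... do
    construct the list R_ε
    if Assumption 1 holds for ε (Lemma 4) then
        evaluate recursion (1) on R_ε
        return the completion assembled from minimizing steps
    end if
end for
```

### 5.2 Supplementary proofs for the algorithm

**Proof of Lemma 1.** (1) If $Y_c\subseteq R$, then $c\in U(R)$. If $c\in U(R)$ but $Y_c\not\subseteq R$, then $Y_c\supsetneq R$. Replacing $Y_c$ by $R$ then contradicts minimality.

(2) For each component $C$ of $U(R)$ and each $c\in C$, replace $Y_c$ by $Y_c\cap S(C)$. The result is a completion, so nothing has changed. Taking $c\in B(R)$ shows that one component has support $R$, and so it is the only component.

(3) By (1), the sets $U(R')$ partition $U(R)\setminus B(R)$. By (2), they are connected and have disjoint supports. The same argument applies to the maximal clades.

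(4) A column $c\in B(R)$ is not in $U(R')$, by (1). If it avoided $R'$, we could shrink $Y_c$ to $R\setminus R'$. So it crosses $R'$. Every other column of $U(R)$ lies within one child. ∎

**Proof of Lemma 2.** We show that $G$ is a scaffold and that (W1) and (W2) hold. By the Chernoff bound, a sum of independent $[0,1]$-valued variables with mean at least $2\varepsilon z$ is below $\varepsilon z$ with probability at most $e^{-\varepsilon z/4}$.

If $G_c\subseteq G_d$, then $|S_c\cap S_d|$ has mean at least $p^2|G_c|$. For $c\ne x$, the sum
$$w(S_x,c)=\sum_{r\in G_x}I[r,x]\,w[r,c]$$
has mean at least $p^2|G_x|$, and $|G_x|\ge|S_x|$. For $c=x$, (W1) is automatic. Since $e^{-\varepsilon K/4}\le N^{-5}$, each of (H1) and (W1) fails with probability at most $N^{-3}$.

A fixed $K\times K$ submatrix violates (H2) with probability at most $e^{-\varepsilon K^2/4}\le N^{-5K}$, and the same bound holds for (W2). There are at most $N^{2K}$ such submatrices. The total failure probability is at most $4N^{-3}\le1/N$. ∎

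**Supplementary Lemma 1.** *Let $H$ be a scaffold, and let $X$ be a set of columns whose $H$-sets are nested.*

1. *If $I$ has a $j\times j$ identity submatrix with columns in $X$, then $j<2K$.*
2. *If every column of $X$ has a one outside a row set $R$, then some set of fewer than $2K$ rows outside $R$ is met by every column of $X$.*
3. *If $Y$ is a completion whose sets $Y_x$, $x\in X$, are also nested, then for every row set $R$,*
$$\sum_{x\in X}|(H_x\cap R)\setminus Y_x|\le K(|R|+|X|).$$

Part (3) is an incidence bound of a known type for points and quadrants (see [15]). We include its short proof.

*Proof.* (1) Suppose $j\ge2K$, and order the columns by decreasing $H$-set. The first $K$ columns and the rows matched to the next $K$ columns violate (H2).

(2) Take an inclusion-minimal such set of rows. Each of its rows has a column of $X$ that meets the set only in that row. Now apply (1).

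(3) Call a pair $(r,x)$ counted on the left a *gap*. In each row, mark $K$ gaps with the largest sets $H_x$. In each column, mark $K$ gaps whose rows lie in the fewest of the sets $Y_x$, $x\in X$. Where there are fewer than $K$ gaps, mark them all.

Suppose a gap $(r,x)$ is unmarked. Let $(r,x')$ be any of the $K$ gaps marked for its row, and $(r',x)$ any of the $K$ gaps marked for its column. Then $r'\in H_x\subseteq H_{x'}$. Also $r\notin Y_{x'}$, so $r'\notin Y_{x'}$ by nestedness, and $I[r',x']=0$. This violates (H2). Hence every gap is marked. ∎

**Proof of Lemma 3.** Let $(Q,Q')$ be a fence for the clade $R$. If $c$ avoids $Q$, then $S_c\setminus Q'$ lies inside $R$ or is disjoint from $R$. The same is therefore true of each island. The columns of $U(R)$ avoid $Q$ and have support $R$, so $R\setminus Q'$ is a union of islands.

Each island inside $R$ is touched. Otherwise its columns would form a component of $U(R)$ whose support misses $Q'$, contrary to Lemma 1(2).

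It remains to count the touched islands. Fix $r'\in Q'$. From each island touched through $r'$, choose a column $c$ with $r'\in S_c$ and a row of $S_c\setminus Q'$. These choices form an identity submatrix. The chosen columns share $r'$, so their sets in the scaffold are nested. By Supplementary Lemma 1(1) there are fewer than $2K$ of them. Hence at most $2Kk$ islands are touched. ∎

**Proof of Lemma 4.** Check (W1) and (W2) by enumeration. To search for a scaffold, consider a step $(R,B)$ over $\mathcal R_\varepsilon$, and let $A$ consist of $B$ and all columns that cross $R$. Call the step *regular* if $|R|<K$, or if all of the following hold:

- (a) $|S_c\cap S_d|\ge\varepsilon|R|$ for all $c\in B$ and $d\in A$;
- (b) $I$ has no $K\times K$ zero submatrix within $R\times A$;
- (c) every column of $A$ meets every child that has at least $K$ rows.

Recursion (1), restricted to regular steps, decides in time $2^{O(Kk)}$ whether regular steps can assemble a completion. We claim that they can exactly when a scaffold exists.

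Suppose $H$ is assembled from regular steps. We show by induction from the top that, at each step with $|R|\ge K$, every column $d$ with $H_d\supseteq R$ belongs to $A$. At a maximal clade these columns form $B$. If $R'$ is a child with $|R'|\ge K$, then each column of $A$ meets $R'$ by (c). It is not in $U(R')\subseteq U(R)\setminus B$, so it crosses $R'$. This completes the induction. Now (a) gives (H1). Columns with a common row in $H$ have nested $H$-sets, so (b), applied to the smallest of these sets, gives (H2).

Conversely, let $H$ be a scaffold and let $H'\le H$ be a minimal completion. Then $H'$ inherits (H2). It also inherits (H1): if $H'_c\subseteq H'_d$, then $H_c$ and $H_d$ are nested, and the smaller one contains $H'_c$.

The columns that cross a clade $R$ of $H'$ have $H'$-sets containing $R$, so these sets are nested. Supplementary Lemma 1(2) gives a fence for $R$, with $Q'$ any single row of $R$. By Lemma 3, all clades of $H'$ are listed. The steps of $H'$ satisfy (a) and (c) by (H1), and (b) by (H2). ∎

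**Proof of Theorem 1, given Theorem 4.** Assumption 1 holds vacuously once $K>N$, so the algorithm terminates. When it does, Theorem 4 and Lemma 3 show that $\mathcal R_\varepsilon$ contains all clades of a minimal minimum-cost completion. By Section 4.3, the output is optimal.

By Lemma 2, with probability at least $1-1/N$ the algorithm stops at some $\varepsilon>p^2/4$. Its total time is then $2^{O(Kk)}$, where $Kk=O(p^{-12}\log^2N)$. ∎

### 5.3 Proof of Theorem 4

Fix a scaffold $H$ and a minimal minimum-cost completion $Y$. We compare $Y$ with completions that follow $H$ near the root and follow $Y$ further down.

Call a column set $X$ *upward closed* if $x\in X$ and $H_d\supseteq H_x$ imply $d\in X$. The *pieces* of such a set $X$ are the maximal sets among the $H_d$ with $d\notin X$. Distinct pieces are disjoint. By upward closure, for every $x\in X$, each piece is contained in $H_x$ or disjoint from it.

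For $c\notin X$, let $D_c$ be the piece containing $H_c$. For $x\in X$, put $D_x=H_x$.

**Supplementary Lemma 2.** *Let $R^*$ be a clade of $Y$. Let $W$ consist of all columns with $Y_c\subsetneq R^*$, together with any subset of $B(R^*)$. For every upward closed $X$,*
$$\sum_{c\in W}w(Y_c\setminus D_c,\,c)\ \le\ \sum_{x\in X\cap W}|(H_x\cap R^*)\setminus Y_x|.\tag{2}$$

*Proof.* Replace $Y_x$ by $H_x\cap R^*$ for $x\in X\cap W$, and replace $Y_c$ by $Y_c\cap D_c$ for $c\in W\setminus X$. Each new set contains the corresponding input column. The new sets are pairwise nested or disjoint, by the properties of pieces. The set of any column outside $W$ contains $R^*$ or is disjoint from it. So the result is a completion.

The weight removed is the left side of (2), and the weight added is at most the right side. The inequality follows from the optimality of $Y$. ∎

We need one more observation. For any clade $R$ of $Y$, choose $u\in U(R)$ with $|H_u|$ largest. A column of $U(R)$ that meets $H_u$ has its $H$-set inside $H_u$. Since $U(R)$ is connected, all its columns do. With (H1), this gives
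$$S_u\subseteq R\subseteq H_u,\qquad\text{and}\qquad |S_u|\ge\varepsilon|H_u|\ \text{ if }|R|\ge K.\tag{3}$$

Now fix a clade $R$, let $s=|R|$, and let $u$ be as in (3). If $s<8K$, then $(\emptyset,R)$ is a fence. So assume $s\ge8K$.

**Step 1: constructing the fence.** Call $x$ a *spine column* if $|H_x\cap R|>s/2$. The $H$-sets of spine columns pairwise intersect, so they are nested. By (H1), any two spine columns are adjacent. As $u$ is a spine column, every spine column meets $R$.

Let $E$ be the largest set $H_x$ among spine columns with $|H_x\setminus R|<K$, or $\emptyset$ if there is no such column. By Supplementary Lemma 1(2), there is a set $Q_0$ of fewer than $3K$ rows outside $R$ that contains $E\setminus R$ and is met by every spine column crossing $R$.

Start with $Q=Q_0$, and let $Q'$ consist of one row of $R$. A column is *unresolved* if it crosses $R$, avoids $Q$, and meets $R\setminus Q'$. While unresolved columns exist, do the following for $i=1,2,\dots$

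1. Choose an unresolved column $c_i$ whose clade $R_i=Y_{c_i}$ is largest. It crosses $R$, so $R_i\supsetneq R$. Let $R_i^-$ be the child of $R_i$ that contains $R$.
2. Add to $Q$ a row $r_i\in S_{c_i}\setminus R_i^-$. Such a row exists by Lemma 1(1).
3. Add to $Q'$ a row $r'_i\in(S_{c_i}\cap R)\setminus Q'$.

It suffices to bound the number of rounds. The columns $c_i$ are distinct, and none is a spine column. The rows $r_i$ are distinct, and so are the rows $r'_i$. Moreover $R_1\supseteq R_2\supseteq\cdots$. Define
$$W_t=\{c:Y_c\subsetneq R_t\}\ \cup\ \{c\in B(R_t): c\text{ avoids }\{r_1,\dots,r_{t-1}\}\}.$$
Then $c_i\in W_t$ for all $i\ge t$, and
$$\text{every spine column in }W_t\text{ avoids }\{r_1,\dots,r_{t-1}\}.\tag{4}$$
For columns in $B(R_t)$, this holds by definition. Any other spine column $x\in W_t$ meets $R$, so $Y_x\subseteq R_t^-\subseteq R_i^-$ for every $i<t$. Since $r_i\notin R_i^-$, (4) follows.

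Call round $i$ *far* if $|R_i|>2s/\varepsilon^3$, and *near* otherwise. The far rounds come first.

**Step 2: there are at most $9K/\varepsilon^3$ far rounds.** We may assume there are more than $K$. Take $X=\{x:H_x\supseteq H_u\}$, which is an upward closed set of spine columns.

Each piece $D_{c_i}$ intersects $H_u$, so it is contained in $H_u$. Hence $r_i\in H_u$, and $|D_{c_i}|\le s/\varepsilon$ by (3).

Let $A$ be the set of columns in $X$ that avoid $\{r_1,\dots,r_K\}$. By (H2), $|A|<K$. By (4), $X\cap W_t\subseteq A$ for all $t>K$.

For a far round $i$, applying (3) to $R_i$ gives a column $v$ with $S_v\subseteq R_i$ and $|S_v|\ge\varepsilon|R_i|\ge K$. By (W1),
$$w(R_i\setminus D_{c_i},\,c_i)\ \ge\ \varepsilon^2|R_i|-s/\varepsilon\ \ge\ \varepsilon^2|R_i|/2.$$

Let $n_h$ be the number of far rounds $i>K$ with $2^{h-1}<|R_i|\le2^h$. If $n_h>0$, let $t$ be the first of them, and apply (2) to $R_t$ and $W_t$. For $x\in X$, (H1) gives $|H_x|\le|Y_x|/\varepsilon$. Therefore
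$$n_h\,\varepsilon^2\,2^{h-2}\ \le\ \varepsilon^{-1}\sum_{x\in A:\ |Y_x|\le2^h}|Y_x|.$$
Summing over $h$,
$$\sum_hn_h\ \le\ \frac4{\varepsilon^3}\sum_{x\in A}\ \sum_{h:\ 2^h\ge|Y_x|}\frac{|Y_x|}{2^h}\ \le\ \frac{8K}{\varepsilon^3}.$$
Adding the first $K$ rounds proves the claim.

**Step 3: there are fewer than $a+K+b$ near rounds, where $a=K/\varepsilon$ and $b=17K/\varepsilon^4$.** Suppose not. Call the first $a+K$ near rounds *early* and the next $b$ rounds *late*. Let $t$ be the first late round.

This time let $X$ be the set of spine columns with $|H_x\setminus R|\ge K$, which is upward closed. We estimate both sides of (2) for $R_t$ and $W_t$.

*The right side.* For an early round $i$, let $A_i=\{x\in X:D_{c_i}\subseteq H_x\}$. The sets $A_i$ are nested. Take $K$ early rounds with the largest sets $A_i$, and let $A^*$ be the smallest of these $K$ sets.

The $K$ rows $r_i$ of these rounds lie in $H_x$ for every $x\in A^*$. So (4) and (H2) give $|A^*\cap W_t|<K$.

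Also $|X\cap U(R)|<K$. Indeed, the smallest $H$-set among these columns has $K$ rows outside $R$. All the columns avoid those rows, so (H2) applies.

Put
$$P=(X\cap W_t)\setminus(A^*\cup U(R)),$$
so that $|X\cap W_t|\le|P|+2K$. Spine columns are pairwise adjacent, so their $Y$-sets are nested. By Supplementary Lemma 1(3), the right side of (2) is at most
$$K\big(2s/\varepsilon^3+|P|+2K\big).\tag{5}$$

*The columns of $P$ on the left side.* Each $x\in P$ meets $R$ and is not in $U(R)$, so $Y_x\supseteq R$. Each of the other $a$ early rounds has $A_i\subseteq A^*$. Its piece $D_{c_i}$ is therefore disjoint from $H_x$, and so $r'_i\in Y_x\setminus H_x$.

The left side thus includes the weight of an $a\times|P|$ submatrix. By (W2), this weight is at least $\varepsilon a|P|=K|P|$ when $|P|\ge K$. In all cases it is at least
$$K|P|-K^2.\tag{6}$$

*The late columns on the left side.* Each piece $D_{c_i}$ contains at most half of $R$. Otherwise it would be the $H$-set of a spine column outside $X$, and hence a subset of $E$. Then $r_i\in E\setminus R\subseteq Q_0$, although $c_i$ avoids $Q_0$.

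Select each piece independently with probability 1/2. Let $C'$ be the set of late columns $c_i$ whose piece is selected, and let $R'$ be the set of rows of $R$ in no selected piece. For a late round $i$ and a row $r\in R\setminus D_{c_i}$, the pair $(r,c_i)$ lies in $R'\times C'$ with probability at least 1/4.

So some outcome has $|R'||C'|\ge bs/8$. For this outcome, $|R'|\ge s/8\ge K$ and $|C'|\ge b/8\ge K$. Also $R'\subseteq Y_c\setminus D_c$ for every $c\in C'$. By (W2), the late columns contribute at least
$$\varepsilon bs/8.\tag{7}$$

The late columns are not in $P$, so (6) and (7) can be added. On comparing with (5), the terms $K|P|$ cancel:
$$\varepsilon bs/8\ \le\ 2Ks/\varepsilon^3+3K^2.$$
Since $s\ge8K$ and $\varepsilon\le1/2$, this gives $b\le16K/\varepsilon^4+3K/\varepsilon<17K/\varepsilon^4$, a contradiction.

By Steps 2 and 3, there are fewer than $22K/\varepsilon^4$ rounds. The final sets $Q$ and $Q'$ therefore have at most $k$ rows each, and they form a fence. ∎

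### 5.4 Proof of Theorem 2

We show that an optimal completion reveals a large zero submatrix of a random matrix, and that finding such submatrices lets one detect a planted clique.

Asymptotic notation refers to an integer $a\to\infty$. Let $t$ be the least integer with $\binom ta\ge a2^{a^2/2}$. The bounds $(t/a)^a\le\binom ta\le(et/a)^a$ give
$$(a/e)2^{a/2}\le t\le\lceil2a2^{a/2}\rceil.$$

Let $Z$ be a uniformly random binary $t\times t$ matrix. Its expected number of $i\times j$ zero submatrices is $\mu(i,j)=\binom ti\binom tj2^{-ij}$. Put $\mu=\mu(a,a)$. The minimality of $t$ gives $a^2\le\mu\le4a^2$.

**Supplementary Lemma 3.** *With probability $1-o(1)$, $Z$ has an $a\times a$ zero submatrix, but none of size $(a+2)\times(a-1)$, and none of size $(a-l)\times(a+2^l)$ for $1\le l\le a$.*

*Proof.* We follow the classical moment computation for cliques [16]. Let $h_i$ be the probability that two random $a$-subsets of a $t$-set share exactly $i$ elements. The second moment of the number of $a\times a$ zero submatrices, divided by $\mu^2$, is
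$$\sum_{i,j}h_ih_j2^{ij}\le\Big(\sum_ih_i2^{i^2/2}\Big)^2.$$
For $i\le a/2$, the $i$-th term of the last sum is at most $(a^22^{a/4}/t)^i$. For $i=a-l$ with $l<a/2$, use $h_i\le(at)^l/\binom ta$ to bound it by $a^{-1}(at2^{-3a/4})^l$. The sum is therefore at most $1+o(1)$, and Chebyshev's inequality gives existence.

Next, $\mu(a+2,a-1)\le8at2^{-a}\mu=o(1)$. For $1\le l\le a/8$, using $2^l\ge2l$,
$$\frac{\mu(a-l,a+2^l)}{\mu}\le\Big(\frac{2a2^a}{t}\Big)^l\big(t2^{l-a}\big)^{2^l}\le2^{-(1/4-o(1))al}.$$
For $l>a/8$, we have $\mu(a-l,a+2^l)\le t^a(et2^{-a})^{a+2^l}=o(1/a)$. A union bound finishes the proof. ∎

**The tumor.** The two subclones have cell sets $C_1$ and $C_2$, of sizes $t$ and $n_2=t^6$, so $n=t+n_2$. There are three kinds of columns:

- $M=\frac32\,2^an_2$ trunk columns, present in all cells;
- $t$ columns of type 1, present exactly in $C_1$;
- $J=6n(M+t)$ columns of type 2, present exactly in $C_2$.

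Thus $N=t^{O(1)}$. After dropouts of rate 1/2, the type 1 columns restricted to $C_1$ form the random matrix $Z$.

**Supplementary Lemma 4.** *With probability $1-o(1)$, every minimum-cost completion yields an $a\times a$ zero submatrix of $Z$ in polynomial time.*

*Proof.* By Hoeffding's inequality and union bounds, the following hold with probability $1-o(1)$, along with the conclusion of Supplementary Lemma 3.

- (i) Any two rows of $C_2$ have common ones in at least $J/5$ columns of type 2.
- (ii) Every trunk column meets $C_2$ and is adjacent to every column of type 1. In particular, all trunk and type 1 columns meet $C_1$.
- (iii) For every set of $h$ rows of $C_1$, the number of trunk columns avoiding it is within $\sqrt{Mt}$ of $M2^{-h}$.

Let $Y$ be optimal. Its cost is its number of ones.

We first show that, for a trunk or type 1 column $c$, the set $Y_c$ contains $C_2$ or is disjoint from it. Suppose it contains $r\in C_2$ but not $r'\in C_2$. Every type 2 column with ones at both $r$ and $r'$ then has a $Y$-set containing $Y_c$, and hence containing a row of $C_1$. Intersect all type 2 sets with $C_2$, and fill all other columns with ones. This removes at least $J/5$ ones and adds at most $n(M+t)=J/6$, a contradiction.

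By (ii), all trunk sets therefore contain $C_2$. Let $V$ be the set of type 1 columns whose $Y$-sets are disjoint from $C_2$. Put $j=|V|$ and $i=|C_1\setminus S(V)|$. These columns and rows form an $i\times j$ zero submatrix of $Z$.

By (ii), every trunk set intersects each $Y_c$ with $c\in V$, and hence contains it. So the trunk sets omit only rows of $C_1\setminus S(V)$. Since they are nested, they omit initial segments of a single ordering of these $i$ rows. By (iii), they omit at most $M(1-2^{-i})+t\sqrt{Mt}$ entries in total.

Let $F$ be the optimal cost for the type 2 columns alone. Then
$$\mathrm{cost}(Y)\ \ge\ F+nM-M(1-2^{-i})+n_2(t-j)-t\sqrt{Mt}.$$

For comparison, take an $a\times a$ zero submatrix of $Z$, with ordered row set $R_0$ and column set $V_0$. Define a completion as follows.

- Complete the type 2 columns optimally within $C_2$.
- Give the columns of $V_0$ the set $C_1\setminus R_0$, and give the other type 1 columns all rows.
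- Give each trunk column all rows except the longest initial segment of $R_0$ that it avoids.

By (iii), its cost is at most
$$F+nM-M(1-2^{-a})+n_2(t-a)+t^2+t\sqrt{Mt}.$$
Since $2^a\le t^2$, we have $t\sqrt{Mt}=O(t^{5.5})=o(n_2)$. Comparing the two costs and dividing by $n_2$ gives
$$j\ \ge\ a+\tfrac32\big(2^{a-i}-1\big)-o(1).$$

If $i=a-l<a$, this forces $j\ge a+2^l$. If $i\ge a+2$, it forces $j\ge a-1$. Supplementary Lemma 3 excludes both cases. So $i\in\{a,a+1\}$, and then $j\ge a$. ∎

**The reduction.** Suppose an algorithm contradicts Theorem 2. Given $Z$, we can sample the rest of the observation and apply Supplementary Lemma 4. This gives a $t^{o(\log t)}$-time procedure that finds an $a\times a$ zero submatrix of a uniform $Z$ with probability at least $\rho/2$.

We now use the change of measure of Juels and Peinado [17]. (See [18] for related reductions between versions of planted clique.) Plant an $a\times a$ zero submatrix at a uniformly random position in $Z$. Given the position, each compatible matrix is $2^{a^2}$ times as likely as under the uniform distribution. Summing over positions, the procedure returns *the planted submatrix itself* with probability at least
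$$\frac\rho2\cdot\frac{2^{a^2}}{\binom ta^2}=\frac{\rho}{2\mu}\ge\frac{\rho}{8a^2}.\tag{8}$$

Given a graph on $\nu$ vertices, put
$$q=\lceil\nu^\delta\rceil/\nu,\qquad a=\lceil2\log(3/q)\rceil,\qquad t'=\lceil a/q\rceil.$$
Then $t'\le t=\nu^{O(1)}$. Form $\lfloor\nu/2t'\rfloor=\nu^{\delta-o(1)}$ pairs of vertex groups, with all groups disjoint and of size $t'$.

For each pair, write down the matrix that has a zero for each edge between the two groups and a one for each non-edge. Pad it to size $t\times t$ with fair bits, permute its rows and columns at random, and run the procedure. Accept if the rows and columns of some output form a clique on $2a$ vertices of the graph.

Since $2^a\ge\nu^{2-2\delta}$ and $\delta<1/2$, a uniformly random graph has such a clique with probability at most $(\nu2^{-(2a-1)/2})^{2a}=o(1)$.

For the planted case, first let each vertex join the clique independently with probability $q$. The trials for different pairs are then independent. The number of clique vertices in a group is binomial with mode $a$ and variance $O(a)$. So both groups of a pair contain exactly $a$ clique vertices with probability $\Omega(1/a)$.

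Conditioned on this event, the matrix has exactly the planted distribution used in (8). Each trial therefore succeeds with probability $\Omega(a^{-3})$, and all trials fail with probability at most $\exp(-\nu^{\delta-o(1)})$.

Finally, condition on the clique having its most likely size, $\lceil\nu^\delta\rceil$. This multiplies the failure probability by at most $\nu+1$. The test thus accepts with probability $1-o(1)$. It runs in time $\nu^{o(\log\nu)}$, contradicting SPCH. ∎

### 5.5 Proof of Theorem 3

We reduce from Max-Cut in unweighted graphs, which is NP-hard [19]. Let the graph have $g$ edges, and put $t=\lceil g^4/\alpha^4\rceil$.

For each vertex $v$, create two mutations $v^+,v^-$ and a clone of $\lfloor4\lambda gt\rfloor+1$ cells that carry exactly these two. For each edge $uv$ and each sign $\tau$, create $t$ healthy cells with false positive probability $\alpha$ at $u^\tau$ and at $v^\tau$. All other false positive probabilities are zero.

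Restoring $G$ costs at most $4\lambda gt$, so an optimal correction $Y$ leaves some cell of each clone unchanged. The two column sets of a vertex therefore intersect, and so are nested. Column sets of different vertices are not nested, and so are disjoint.

Let $\sigma(v)$ be the sign of the larger column set of $v$, with ties broken arbitrarily. Every row of $Y$ has one of the genotypes $\emptyset$, $\{v^{\sigma(v)}\}$ or $\{v^+,v^-\}$. Conversely, for any assignment $\sigma$ of signs, these genotypes are free of conflicts.

Call $v^\tau$ *wrong* if $\tau\ne\sigma(v)$. For a given $\sigma$, the cheapest correction of a healthy cell has the following cost.

- With one false positive, it costs 1 if that mutation is wrong, and 0 otherwise.
- With two false positives, it costs $\lambda+1$ if both are wrong, and $\lambda$ otherwise.

Up to a term independent of $\sigma$, the cost of $\sigma$ is thus the number of healthy cells that have at least one false positive and only wrong ones. The expectation of this number is
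$$2\alpha(1-\alpha)tg+\alpha^2t\,\big(g-\mathrm{cut}(\sigma)\big).$$

Each of the $2g$ groups of healthy cells has three possible nonzero patterns. By Chebyshev's inequality, with probability $1-O(1/g)$ all $6g$ pattern counts are within $\alpha^2t/(20g)$ of their means. The number above is then within $0.3\,\alpha^2t$ of its expectation for all $\sigma$ at once, so an optimal $Y$ yields a maximum cut.

The instance has polynomial size. Repeating the experiment and keeping the largest cut gives a randomized quasi-polynomial algorithm for Max-Cut. ∎
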